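# How Many Heads Does In-Context Elimination Take? A Hierarchy of Rates for One-Layer Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of compositional in-context learning (ICL) shows that two attention heads learn to copy labels from matching demonstrations when each task is a pair of bijections on $M$ patterns. Copying fails when a pattern of the query is absent from the $L$ demonstrations, which happens with probability $(1-1/M)^L$ per component. The answer can then often be found by elimination. We determine how much additional heads gain from this, for one-layer attention-only models with squared loss, unrestricted weights and no positional encoding. For unperturbed patterns, fixed $M\ge4$ and $L\to\infty$, improving on copying by a factor of order $L^d$ takes $\Theta_d(M^{1-1/d})$ heads, for every integer $d\ge1$. With at most $M-2$ heads, the exponential rate of copying cannot be improved, whereas $2M-2$ heads attain the Bayes rate. These results concern the best possible weights rather than their training.

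## 1 Introduction

In-context learning lets a Transformer answer a query from examples in its prompt. A basic mechanism is to find an example that matches the query and copy its label. Anonymous (2026) study this mechanism on tasks made of two bijections on $M$ patterns. They show that stochastic gradient descent assigns one copying head to each component, and that a context of length nearly linear in $M$ suffices.

The prompt contains information that copying does not use. If $M-1$ labels have appeared with other patterns, the query must have the remaining label. This inference squares the probability of failure, roughly speaking. It is hard for attention because the output must respond to the absence of a label while ignoring the random multiplicities of the labels that are present.

Existing lower bounds for parity clear the softmax denominators and count degrees (Hsu & Xu, 2026; Rajaraman et al., 2026). Applied here, that method shows that an elimination error of order $L^{-d}$ needs at least $\min\{d,M-1\}$ heads. It leaves open whether a few heads can achieve a high order of accuracy on a large vocabulary. Our question is: *How far can one attention layer improve on copying, and how many heads does each improvement cost?*

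### 1.1 Our Contributions

We use the architecture and tasks of Anonymous (2026), with $M\ge4$. The first two results below are for unperturbed patterns, with $M$ fixed and $L\to\infty$. Table 1 places them among the closest works.

- **A hierarchy of rates.** The number of heads needed for risk $O(L^{-d}(1-1/M)^L)$ is $M^{1-1/d}$, up to factors depending only on $d$. The first factor of $1/L$ costs a constant number of heads, the second costs order $\sqrt M$, and the third costs order $M^{2/3}$. The lower bound holds even if each softmax normalizer is replaced by an arbitrary function of the prompt.
- **An exact threshold for elimination.** Conditional on the absence of the query's first pattern, the optimal error decays exponentially if and only if there are at least $M-1$ heads. For the overall risk, $M-2$ heads have the same exponential rate as two, and $2M-2$ heads attain the Bayes rate.
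- **Optimality of two heads under block parameterization.** If scores use only inputs and values use only labels, as in the training analysis of Anonymous (2026), no number of heads improves on two copying heads by more than a factor of 32. This holds for every $L$, with or without perturbations.

**Table 1:** Closest theoretical results on the number of heads.

| Work | Task | Result |
|---|---|---|
| Anonymous (2026) | Compositional bijections | Two heads learn to copy |
| Chen et al. (2024) | Multi-task regression | Factor-$H$ risk gap between one and $H$ heads |
| Yu et al. (2025) | Retrieval, bounded weights | Too few heads force a large feed-forward block |
| Hsu & Xu (2026); Rajaraman et al. (2026) | Parity, linear readout | Exactly $n$ heads for $n$ bits |
| This paper | Compositional bijections | $\Theta_d(M^{1-1/d})$ heads for a gain of order $L^d$ |

### 1.2 Other Related Works

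**Elimination and absence.** Gandhi & Lake (2020) find that standard networks lack a mutual exclusivity bias. Fu et al. (2025) report that language models have difficulty identifying omitted content, and suggest that attention is responsible. We quantify one such difficulty in a single layer.

**Lower bounds for attention.** Other head lower bounds concern low-rank heads (Amsel et al., 2024) or sparse token regression (Mousavi-Hosseini et al., 2025). Our bound for $M-2$ heads combines the degree method cited above with a greedy restriction in the spirit of Hahn (2020). Our main lower bound uses a different argument, based on the spaces spanned by the heads' numerators. Taking limits of such spaces is familiar from the study of border rank.

**Constructions.** He et al. (2025) describe how heads of opposite signs approximate linear attention. We use higher-order differences of heads, together with the Boolean sum from blending interpolation (Gordon, 1971).

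## 2 Problem Formulation

A prompt $P$ contains examples $p_\ell=(x_\ell,y_\ell)$, $\ell\in[L]$, and a query token $p_q=(x_q,0)$. The goal is to predict $y_q$.

**Multi-head attention model.** The $H$-head model of Anonymous (2026) is
$$F(\Psi;P)=\sum_{h=1}^H W_{\rm OV}^h\sum_{\ell=1}^L \operatorname{softmax}_\ell\big(p_\ell^\top W_{\rm att}^h p_q\big)\,p_\ell ,\tag{1}$$
where $\Psi=\{W_{\rm att}^h,W_{\rm OV}^h\}_{h\in[H]}$.

**Optimal risk.** We study
$$R_H(L)=\inf_\Psi\ \mathbb E\|F(\Psi;P)-y_q\|^2 .$$
The weights are unbounded and may depend on $L$. A lower bound on $R_H(L)$ therefore applies to every training procedure.

## 3 Theoretical Results

### 3.1 Main Results and Insights

**(I1) Accuracy comes from flatness.** Label frequencies fluctuate on the scale $L^{-1/2}$. The squared error is $O(L^{-d})$ if the output is constant up to terms of order $d$ near each of the $M$ ideal frequency vectors, one for each missing label.

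**(I2) A group of heads can serve a line of labels.** Arrange the labels in a $d$-dimensional grid. We build a flat predictor in which every term is linear along one grid direction. The value matrices supply that linear factor, so each of the $O_d(M^{1-1/d})$ grid lines needs only $O_d(1)$ heads.

**(I3) Flatness forces a large span.** If $H$ heads are this flat, the answer lies in the span of their numerators at about $H^{1/(d-1)}$ generic frequency vectors. That span must have dimension of order $M$. Hence $H^{d/(d-1)}\gtrsim M$.

### 3.2 Data Model and Parameterization

**Data and tasks.** A task is a pair $(g_1,g_2)$ of independent uniform permutations of $[M]$. The example inputs $(a,b)$ and the query $(q_1,q_2)$ are independent and uniform on $[M]^2$. With $e_i$ the standard basis of $\mathbb R^M$,
$$x=(e_a,e_b),\qquad y=(e_{g_1(a)},e_{g_2(b)}).$$
Up to a linear change of coordinates and a scaling of the loss, this is the full task family of Anonymous (2026) with perturbation level $c=0$. We call it the *unperturbed* model. Their perturbations are orthogonal to the patterns, so our constructions can project them out.

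**Elimination error.** Let $A$ be the event that no example has first component $q_1$. Define
$$\theta_L=\mathbb P(A)=(1-1/M)^L,\qquad E_H(L)=\inf_\Psi\ \mathbb E\big[\|F(\Psi;P)-y_q\|^2\mid A\big].$$
Then
$$R_H(L)\ge\theta_L E_H(L).\tag{2}$$

**Block parameterization.** A *block model* has scores that depend only on $(x_\ell,x_q)$ and values $V_hy_\ell$, with arbitrary matrices $V_h$. This class contains the models trained by Anonymous (2026).

### 3.3 Formal Theoretical Results

We first identify the copying baseline (Proposition 1). We then give lower bounds (Theorem 1) and constructions (Theorem 2) for the full model (1), which together yield the hierarchy (Corollary 1).

**Proposition 1 (Block models).** *Let $M,H\ge2$ and $L\ge1$, with or without perturbations. The infimum of the risk over $H$-head block models lies in $[\theta_L/8,\ 4\theta_L]$.*

**Theorem 1 (Lower bounds).** *Consider the unperturbed model with $M\ge3$ and $H\ge1$ fixed.*

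*(i) **Few heads.** If integers $s,d\ge1$ satisfy*
$$2sH<M\qquad\text{and}\qquad\binom{s+d}{d}>H,$$
*then $\liminf_{L\to\infty}L^dE_H(L)>0$.*

*(ii) **Up to $M-2$ heads.** If $H\le M-2$, then $\liminf_{L\to\infty}L^HE_H(L)>0$.*

**Remark 1.** Both proofs allow the score and value of an example to be arbitrary functions of its content and the query. Part (i) also allows each head's normalizer to be any function of the whole prompt. It therefore covers linear, sigmoid and headwise gated attention.

**Theorem 2 (Constructions).** *Let $M\ge4$, with or without perturbations. Constants depend only on their subscripts.*

*(i) **Order $d$.** If $d\ge1$, $H\ge2(4d)^dM^{1-1/d}$ and $L\ge M^2$, then*
$$R_H(L)\le C_d\Big(\frac{M^2}{L}\Big)^{d}\theta_L+C_{M,d}\Big(1-\frac2M\Big)^L .$$

*(ii) **Bayes rate.** If $H\ge2M-2$, then $R_H(L)\le C_M(1-2/M)^L$. Every predictor has risk at least $\frac12(1-2/M)^L$.*

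*(iii) **Exponential elimination.** If $H\ge M-1$, then $E_H(L)\le C_M(1-1/M^2)^L$.*

**Corollary 1 (Head hierarchy).** *Consider the unperturbed model with $M\ge4$ fixed and $L\to\infty$.*

*(i) The least number $H_d$ of heads for which $R_H(L)=O(L^{-d}\theta_L)$ satisfies*
$$\frac{M^{1-1/d}}{2d}\le H_d\le\Big\lceil 2(4d)^dM^{1-1/d}\Big\rceil .$$

*(ii) If $2(4d)^dM^{1-1/d}\le H<M^{1-1/(d+1)}/(2d+2)$, then*
$$E_H(L)=\Theta(L^{-d}),\qquad R_H(L)=\Theta\big(L^{-d}(1-1/M)^L\big).$$

*(iii) $E_H(L)$ decays exponentially if and only if $H\ge M-1$.*

For each $d$, the range in (ii) is nonempty once $M$ is large enough.

**Remark 2 (Context length).** As $\epsilon\to0$, the shortest context that permits risk $\epsilon$ in the unperturbed model is asymptotic to
$$\frac{\log(1/\epsilon)}{-\log(1-1/M)}\quad\text{if }2\le H\le M-2,\qquad \frac{\log(1/\epsilon)}{-\log(1-2/M)}\quad\text{if }H\ge2M-2 .$$
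Thus the context needed by two copying heads can be roughly halved, and doing so takes $\Theta(M)$ heads.

**Remark 3 (Scope).** The constants in Theorem 1 depend on $M$ and are not explicit, so the theorem says nothing about $L\asymp M\log M$. The linear readout also matters. A uniform head with negated labels, followed by an argmax, finds the missing label whenever it is unique.

## 4 Conclusion

Two copying heads are optimal up to a constant within the block parameterization. In the full one-layer model with unperturbed patterns and long contexts, elimination improves on them through a sequence of thresholds at order $M^{1-1/d}$ heads. Two questions remain open: the exact number of heads between $M-1$ and $2M-2$ at which the overall risk reaches the Bayes rate, and whether training finds the higher-order solutions.

## A Appendix

### A.1 Proof summary

The main lower bound has two steps. Lemma 2 turns high accuracy near the typical counts into an exact identity for an exterior product of numerators. A largest coefficient of that product depends on only a few values of the permutation, and varying the others gives a contradiction. The upper bound constructs a flat polynomial and realizes it by differences of heads. Both use the expansion in Lemma 1.

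### A.2 Setup and notation

For a multi-index $\beta$, let $\Delta^\beta$ be the mixed forward difference in $\alpha\in\mathbb Z_{\ge0}^k$, evaluated at $\alpha=0$. It is a fixed linear combination of the values at $0\le\alpha\le\beta$.

**Lemma 1 (Differences of reciprocals).** *Fix $\xi\in\mathbb R^k$ and $\rho>0$. As $\varepsilon\to0$, uniformly for bounded $r\in\mathbb R^k$,*
$$\Delta^\beta\,\frac1{1+\varepsilon(\xi+\rho\alpha)\cdot r}=(-\varepsilon\rho)^{|\beta|}\,|\beta|!\;r^\beta+O(\varepsilon^{|\beta|+1}).$$

*Proof.* Expand the geometric series. Its $j$-th term is a polynomial of degree at most $j$ in $\alpha$. The operator $\Delta^\beta$ annihilates the terms with $j<|\beta|$ and acts as $\partial_\alpha^\beta$ on the term with $j=|\beta|$. □

**Reduction for the lower bounds.** Fix $g_2$ and a query with $q_1=M$. Condition on $A$, write $g=g_1$, and keep only the first output block. The target is $e_{g(M)}$. The number of tasks and queries does not depend on $L$, so the error for each fixed $g$ is at most a constant times the average elimination error.

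A *cell* is a pair $(a,b)\in[M-1]\times[M]$, and there are $n=M(M-1)$ cells. Let $\bar u\in\mathbb R^n$ be the uniform probability vector and let $T=\{u\in\mathbb R^n:\mathbf 1^\top u=0\}$. The vector $N$ of cell counts is multinomial with parameters $(L,\bar u)$. We use two standard facts.

- **(F1)** For each $C$ and all large $L$, every count vector within distance $C\sqrt L$ of $L\bar u$ has probability at least $c_0L^{-(n-1)/2}$, where $c_0=c_0(C,n)>0$. This follows from Stirling's formula.
- **(F2)** All moments of $(N-L\bar u)/\sqrt L$ converge to those of a nondegenerate Gaussian on $T$.

A *token* is a triple $(a,b,y)$ consisting of a cell and a first label $y\in[M]$. Let $\lambda_h(a,b,y)>0$ be its exponentiated score in head $h$. Let $B_{a,b,y}\in\mathbb R^{M\times H}$ have as its $h$-th column the token's value in head $h$, multiplied by $\lambda_h(a,b,y)$. Define
$$B_g(u)=\sum_{a,b}u_{ab}B_{a,b,g(a)},\qquad Z_{g,h}(u)=\sum_{a,b}u_{ab}\lambda_h(a,b,g(a)).$$
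The model output is
$$F_g(N)=B_g(N)\,\zeta_g(N),\qquad \zeta_{g,h}=1/Z_{g,h}.\tag{3}$$
In particular, it lies in the column space $\operatorname{col}B_g(N)$.

### A.3 From local accuracy to an exact identity

For a linear map $B:\mathbb R^n\to\mathbb R^{M\times H}$ and $w=(w_1,\dots,w_s)\in(\mathbb R^n)^s$, let $S_B(w)$ be the span of the $sH$ columns of $B(w_1),\dots,B(w_s)$. Let $\Omega_B(w)\in\bigwedge^{sH}\mathbb R^M$ be their exterior product. It is a homogeneous polynomial of degree $sH$ in $w$. Whenever $\Omega_B(w)\neq0$,
$$\operatorname{dist}(e,S_B(w))=\frac{\|\Omega_B(w)\wedge e\|}{\|\Omega_B(w)\|}.\tag{4}$$

**Lemma 2 (Span identity).** *Suppose $\binom{s+d}{d}>H$ and fix $e\in\mathbb R^M$. Along a sequence $L\to\infty$, let $B_L$ be linear maps with*
$$\mathbb E\operatorname{dist}\big(e,\operatorname{col}B_L(N)\big)^2=o(L^{-d}).$$
*If positive multiples of $\Omega_{B_L}$ converge coefficientwise to $\Omega$, then $\Omega(w)\wedge e=0$ for all $w$.*

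*Proof.* Suppose $\Omega(w^*)\wedge e\ne0$. By (4) and locally uniform convergence, there are a neighborhood $\mathcal U$ of $w^*$ and $\delta>0$ such that
$$\operatorname{dist}(e,S_{B_L}(w))\ge\delta\qquad\text{for all }w\in\mathcal U\text{ and all large }L.\tag{5}$$
Write $w_i^*=u_i-\xi_i^*\bar u$ with $u_i\in T$ and $\xi_i^*\in\mathbb R$. Put $\varepsilon=L^{-1/2}$, and choose integer vectors $U_i\in T$ with $\varepsilon U_i\to u_i$.

**Step 1: A grid of accurate contexts.** Draw $N^0$ uniformly from the count vectors within distance $\sqrt L$ of $L\bar u$. There are $\Theta(L^{(n-1)/2})$ of them. For $z\in\{0,\dots,d\}^s$, set
$$N(z)=N^0+\sum_{i=1}^s z_iU_i .$$
For large $L$, this is a count vector within $O(\sqrt L)$ of $L\bar u$. By (F1), its probability mass function is at most a constant times the multinomial one. Hence
$$\mathbb E\sum_z\operatorname{dist}\big(e,\operatorname{col}B_L(N(z))\big)^2=o(L^{-d}).$$
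For each $L$ we can therefore fix $N^0$ and vectors $\zeta(z)\in\mathbb R^H$ such that
$$B_L(N(z))\,\zeta(z)=e+o(\varepsilon^d)\qquad\text{for every }z.\tag{6}$$
Let $\mathcal G_L$ be the span of the $H$ functions $z\mapsto\zeta_h(z)$ on the grid.

**Step 2: $\mathcal G_L$ nearly contains many reciprocals.** Let $\xi=\xi^*+\rho\alpha$ with $\alpha\in\{0,\dots,d\}^s$, and put
$$w_i=\varepsilon U_i-\xi_iN^0/L .$$
For a small fixed $\rho>0$ and all large $L$, these points $w$ lie in $\mathcal U$. By (5), for each $\alpha$ there is $\phi\in\mathbb R^M$ with
$$\phi^\top e=1,\qquad\|\phi\|\le1/\delta,\qquad\phi^\top B_L(w_i)=0\quad\text{for all }i.$$
The last condition says $\phi^\top B_L(U_i)=\varepsilon\xi_i\,\phi^\top B_L(N^0)$. Thus
$$\phi^\top B_L(N(z))=(1+\varepsilon\,\xi\cdot z)\,\phi^\top B_L(N^0).$$
Multiplying (6) by $\phi^\top$ gives
$$\phi^\top B_L(N^0)\,\zeta(z)=\frac1{1+\varepsilon(\xi^*+\rho\alpha)\cdot z}+o(\varepsilon^d).\tag{7}$$
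As a function of $z$, the left side belongs to $\mathcal G_L$.

**Step 3: Counting dimensions.** For $|\beta|\le d$, apply $\Delta^\beta$ to (7) and divide by $(-\varepsilon\rho)^{|\beta|}|\beta|!$. By Lemma 1, the monomial $z^\beta$ is within $o(1)$ of $\mathcal G_L$. These $\binom{s+d}{d}$ monomials are linearly independent on $\{0,\dots,d\}^s$, and independence survives small perturbations. So $\dim\mathcal G_L\ge\binom{s+d}{d}>H$ for large $L$, a contradiction. □

### A.4 Proof of Theorem 1

#### A.4.1 Few heads

Suppose the claim fails. Then there are models along a sequence $L\to\infty$ such that, for every $g$,
$$\mathbb E\|B_g(N)\zeta_g(N)-e_{g(M)}\|^2=o(L^{-d}).\tag{8}$$
Put $k=sH<M/2$.

We may assume that for each $L$ some $\Omega_{B_g}$ is a nonzero polynomial. To arrange this, take $s$ tokens of one task and perturb their matrices so that their $k$ columns are independent, leaving every $\zeta_g$ unchanged. For fixed $L$ there are finitely many prompts, so a sufficiently small perturbation preserves (8).

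Among all coefficients of all the polynomials $\Omega_{B_g}$, choose one of largest norm. Say it belongs to the task $g^*$ and the monomial $\mathfrak m$. Divide every $\Omega_{B_g}$ by this norm. After passing to a subsequence, $g^*$ and $\mathfrak m$ are constant, and each normalized polynomial converges to a limit $\Omega_g$. The coefficient $\omega$ of $\mathfrak m$ in $\Omega_{g^*}$ has norm one. By Lemma 2,
$$\Omega_g\wedge e_{g(M)}\equiv0\qquad\text{for every }g.\tag{9}$$

The monomial $\mathfrak m$ has degree $k$ in the variables $(w_i)_{ab}$. It therefore involves a set $I\subseteq[M-1]$ of at most $k$ first components $a$. By the definition of $B_g$, its coefficient depends on $g$ only through $g|_I$.

For every label $t\notin g^*(I)$, some permutation $g$ agrees with $g^*$ on $I$ and has $g(M)=t$. Taking the coefficient of $\mathfrak m$ in (9) gives $\omega\wedge e_t=0$.

Write $\omega=\sum_{|J|=k}\omega_Je_J$ in the standard basis of $\bigwedge^k\mathbb R^M$, and pick $J$ with $\omega_J\ne0$. The identity $\omega\wedge e_t=0$ forces $t\in J$. So $J$ contains at least $M-k$ labels, which gives $M\le2k$, a contradiction. □

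#### A.4.2 Up to $M-2$ heads

Fix any model. We build a partial injection from $[M-1]$ to $[M]$ in $H$ steps. At step $h$, consider the tokens $(a,b,y)$ for which $a\mapsto y$ is consistent with the injection built so far. Choose one that maximizes $\lambda_h$, and include $a\mapsto y$ in the injection. Rescale $\lambda_h$ so that this maximum is one, which does not change the output.

Since $H\le M-2$, some $a^*\in[M-1]$ remains unassigned. Extend the injection to a permutation $g$, and let $g'$ exchange its values at $a^*$ and $M$. Both tasks use all the chosen tokens, and every token they use was eligible at every step. Hence, for both tasks, $Z_h\le1$ on the probability simplex.

Let $u^\circ$ be uniform on the cells with $a\ne a^*$. For both tasks $Z_h(u^\circ)\ge1/n$, and $F_g(u^\circ)=F_{g'}(u^\circ)$. The two targets are at distance $\sqrt2$. So for one task, say $g$, the vector-valued polynomial
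$$Q(u)=\big(F_g(u)-e_{g(M)}\big)\prod_{h=1}^HZ_{g,h}(u)$$
has degree at most $H$ and satisfies $\|Q(u^\circ)\|\ge n^{-H}/\sqrt2$.

Fix coordinates on $T$ and put $\widetilde Q(v)=Q(\bar u+v/\sqrt L)$. Evaluating at $v=\sqrt L(u^\circ-\bar u)$ shows that some coefficient of $\widetilde Q$ has norm at least $c_1L^{-H/2}$. By (F2), the second-moment matrix of the monomials of degree at most $H$ in $(N-L\bar u)/\sqrt L$ has a positive definite limit. Since $F_g(N)=F_g(N/L)$, for large $L$ we obtain
$$\mathbb E\|F_g(N)-e_{g(M)}\|^2\ge\mathbb E\|Q(N/L)\|^2\ge c_2L^{-H}.$$
The positive constants $c_1,c_2$ and the threshold on $L$ depend only on $M$ and $H$. □

### A.5 Proof of Theorem 2

Once perturbations are projected out, there are finitely many prompts of each length. It therefore suffices to construct pointwise limits of $H$-head models.

In parts (i) and (ii) we treat the first component and use a second copy of the heads for the other. Write $t=g_1(q_1)$ for the target label, $(a,y)$ for the first input and first label of an example, and $\pi\in\mathbb R^M$ for the label frequencies in the context. Any score
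$$\Lambda\mathbf 1\{a=q_1\}+\psi(y)\tag{10}$$
is bilinear in the example and the query, because $\mathbf 1^\top e_{q_1}=1$. Any function of $y$ is a linear value map. The event $A_2$ that $t$ and at least one other label are missing has probability at most $(M-1)(1-2/M)^L$.

#### A.5.1 Order $d$

**Step 1: A flat polynomial.** Let $\varphi(r)$ be the multiple of $\int_0^ru^{d-1}(1-u)^{d-1}du$ with $\varphi(1)=1$. It has degree $2d-1$, and $\varphi(r)=b+O(|r-b|^d)$ near each $b\in\{0,1\}$. Define
$$\Phi(r)=\prod_{i=1}^d\varphi(r_i)-\prod_{i=1}^d\big(\varphi(r_i)-r_i\big).$$
Every factor of the second product vanishes at $0$ and $1$. Hence
$$\Phi(r)=\prod_ib_i+O(\|r-b\|^d)\qquad\text{near each }b\in\{0,1\}^d.\tag{11}$$
Telescoping the two products gives
$$\Phi(r)=\sum_{i=1}^dr_i\,Q_i(r_{-i}),\qquad Q_i=\prod_{j<i}\big(\varphi(r_j)-r_j\big)\prod_{j>i}\varphi(r_j).\tag{12}$$

Let $m=\lceil M^{1/d}\rceil$ and identify the labels with distinct points of $[m]^d$. For $i\in[d]$ and $j\in[m]$, put
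$$r_{i,j}(\pi)=\sum_{y:\,y_i=j}\big(1-(M-1)\pi_y\big).$$
On the simplex this is a linear function of $\pi$. Define $G(\pi)\in\mathbb R^M$ by
$$G_y(\pi)=\Phi\big(r_{1,y_1}(\pi),\dots,r_{d,y_d}(\pi)\big).$$

**Step 2: Its error.** Condition on $A$ and $t$. Then
$$\eta_{i,j}:=r_{i,j}(\pi)-\mathbf 1\{t_i=j\}=-\frac{M-1}{L}(X-\mathbb EX),$$
where $X$ is binomial with mean at most $Lm^{d-1}/(M-1)$. Rosenthal's inequality gives $\mathbb E|X-\mathbb EX|^{2k}\le C_k\max\{1,\mathbb EX\}^k$. For $L\ge M^2$, it follows that
$$\mathbb E\,\eta_{i,j}^{2k}\le C_k\nu^k,\qquad \nu:=\frac{Mm^{d-1}}L\le\frac{2^{d-1}M^{2-1/d}}L\le2^{d-1}.$$
By (11), $G_y(\pi)-\mathbf 1\{y=t\}$ is a polynomial in $\eta_{1,y_1},\dots,\eta_{d,y_d}$ with no terms of degree below $d$. Its degree and coefficients are bounded in terms of $d$. By Hölder's inequality, its second moment is at most $C_d\nu^d$. Summing over the $M$ labels,
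$$\mathbb E\big[\|G(\pi)-e_t\|^2\mid A\big]\le C_d(M^2/L)^d.\tag{13}$$

**Step 3: Realizing $G$ with heads.** A head with score $\psi(y)$ and value $v(y)$ outputs
$$\frac{\sum_y\pi_ye^{\psi(y)}v(y)}{\sum_y\pi_ye^{\psi(y)}} .$$
It can therefore represent any linear map of $\pi$ divided by any linear form that is positive on the simplex.

Group the terms of (12) by the direction $i$ and the remaining coordinates $y_{-i}$. This writes $G$ as a sum of at most $dm^{d-1}$ functions
$$K(\pi)\,Q_i(\tilde r(\pi)).$$
Here $\tilde r=(r_{j,y_j})_{j\ne i}$, and $K(\pi)=\sum r_{i,y_i}(\pi)e_y$ is summed over the labels with the given $y_{-i}$. The map $K$ is linear, and $Q_i$ has degree at most $2d-1$ in each variable.

By Lemma 1, each such function is a uniform limit, as $\varepsilon\to0$, of linear combinations of
$$\frac{K(\pi)}{1+\varepsilon\,\alpha\cdot\tilde r(\pi)},\qquad\alpha\in\{0,\dots,2d-1\}^{d-1}.$$
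For small $\varepsilon$, every multiple of one of these is a single head. So $G$ is a limit of models with $d(2dm)^{d-1}$ heads.

**Step 4: Adding copying.** Add $\Lambda\mathbf 1\{a=q_1\}$ to every score. Let $\Lambda\to\infty$ and then $\varepsilon\to0$. The output is $G(\pi)$ on $A$. Outside $A$, every head attends only to label $t$, so the output is $G(e_t)$.

Split the labels into two sets $Y_1,Y_2$, each of size at least two. For $j=1,2$, add a head with
$$\text{score }\ 2\Lambda\mathbf 1\{a=q_1\}+\Lambda\mathbf 1\{y\notin Y_j\},\qquad\text{value }\ \mathbf 1\{y\in Y_j\}\big(e_y-G(e_y)\big),$$
and let $\Lambda\to\infty$. There are three cases.

- Outside $A$, the two heads add $e_t-G(e_t)$, so the prediction is exact.
- On $A\setminus A_2$, each finds a label outside its set $Y_j$ and outputs zero. The prediction is $G(\pi)$.
- On $A_2$, the prediction is bounded in terms of $M$ and $d$.

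Together with (13), this proves the risk bound. The two components use
$$2d(2dm)^{d-1}+4\le2(4d)^dM^{1-1/d}$$
heads in total. □

#### A.5.2 Bayes rate

For $j\in[M-1]$, use a limit of the scores (10) in which head $j$ prefers a match to $q_1$, then label $j$, then label $j+1$. Set
$$v_j(j)=\frac{e_M}{M-1},\qquad v_j(j+1)=\frac{e_M}{M-1}+e_j-e_M .$$
Each label has its value prescribed in at most two heads, and there are $M-1\ge3$ heads. We can therefore choose the remaining values so that $\sum_jv_j(y)=e_y$ for every $y$.

Outside $A$, the output is $\sum_jv_j(t)=e_t$. Suppose instead that $t$ is the only missing label. If $t=M$, the output is $\sum_jv_j(j)=e_M$. If $t<M$, only head $t$ moves to its next choice, and the output is $e_M+(e_t-e_M)=e_t$. The error is thus bounded and vanishes outside $A_2$, which proves the upper bound.

For the lower bound, the patterns $q_1$ and $q_1+1\pmod M$ are both absent with probability $(1-2/M)^L$. Exchanging their labels then preserves the prompt and moves the target by $\sqrt2$. Any prediction has average squared error at least $1/2$ over these two equally likely tasks. □

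#### A.5.3 Exponential elimination

For $j\in[M-1]$, give head $j$ the score
$$\Lambda\big(\mathbf 1\{a=q_1+j\}+\mathbf 1\{b=q_2+j\}\big),$$
with addition modulo $M$, and the value $\mathbf 1/(M-1)-y_\ell\in\mathbb R^{2M}$. Let $\Lambda\to\infty$.

If all the inputs $(q_1+j,q_2+j)$ occur, the heads subtract every incorrect label from $\mathbf 1$ exactly once, leaving $y_q$. Given $A$, one of these inputs is absent with probability at most $(M-1)(1-1/M^2)^L$. The output is always bounded in terms of $M$. □

### A.6 Proof of Corollary 1

Suppose $H<M^{d/(d+1)}/(2d+2)$, and set $s=\lceil M/(2H)\rceil-1$. Then $s\ge1$, $2sH<M$, and
$$\binom{s+d}{d}\ge\frac{(s+1)^d}{d!}\ge\frac{M^d}{2^d\,d!\,H^d}>H,$$
because $(2d+2)^{d+1}\ge2^dd!$. Theorem 1(i) gives $\liminf L^dE_H(L)>0$.

Combining this with (2) and Theorem 2(i) proves part (ii). Applying it with $d-1$ in place of $d$ gives the lower bound in part (i) for $d\ge2$, and the case $d=1$ is immediate. The upper bound in part (i) is Theorem 2(i). Part (iii) follows from Theorems 1(ii) and 2(iii). □

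### A.7 Proof of Proposition 1

For the upper bound, let each of two heads attend to the examples that match one query component and copy the corresponding label. In the limit of large scores, each component has zero error if a match exists, and squared error at most $2$ otherwise. The risk is at most $4\theta_L$.

For the lower bound, condition on all inputs, and let $\mathcal E$ be the mean squared error over tasks. Let $V_h^{11}$ be the upper left block of $V_h$, and let $\sigma_{h,a}$ be the attention mass of head $h$ on examples with first component $a$. These masses do not depend on the task. The error vector in the first block is $\sum_aD_ae_{g_1(a)}$ plus a term independent of $g_1$, where
$$D_a=\sum_h\sigma_{h,a}V_h^{11}-\mathbf 1\{a=q_1\}I .$$
The sum $D=\sum_aD_a=\sum_hV_h^{11}-I$ does not depend on the inputs.

Let $v=e_y-e_{y'}$ for a uniform pair of distinct labels, and define the linear functional $\chi(K)=\frac12\mathbb E[v^\top Kv]$. Then $\chi(I)=1$. Exchanging $g_1(a)$ and $g_1(a')$ preserves the task distribution and changes the error vector by $(D_a-D_{a'})v$ for such a $v$. By the triangle and Cauchy–Schwarz inequalities,
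$$|\chi(D_a)-\chi(D_{a'})|\le\sqrt{2\mathcal E}.$$

If pattern $a'$ is absent from the context, then $\chi(D_{a'})=-\mathbf 1\{a'=q_1\}$. Summing over $a$ gives
$$\big|\chi(D)+M\,\mathbf 1\{a'=q_1\}\big|\le M\sqrt{2\mathcal E}.$$
One of the fixed numbers $|\chi(D)+M|$ and $|\chi(D)|$ is at least $M/2$. In the first case, $\mathcal E\ge1/8$ whenever $q_1$ is absent. In the second, $\mathcal E\ge1/8$ whenever $q_1+1\pmod M$ is absent. Each event has probability $\theta_L$, so the risk is at least $\theta_L/8$. □
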